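# Data Preconditioning for Regularized Loss Minimization in One Pass and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jin, Zhu and Lin bounded the condition number of regularized loss minimization, after whitening, by the numerical rank and the coherence of the data. Their method needs the data in advance, samples them at random, and multiplies every example by a dense matrix. We remove these three requirements. Our method reads the examples once, in any order, and predicts each label before seeing it. Its average loss exceeds the optimal regularized loss by at most a term that involves a log-determinant and no coherence. Online second-order methods give this guarantee in $O(d^2)$ time per example in dimension $d$. We obtain it in amortized time $\tilde O(d)$ for non-smooth losses, and $\tilde O(s)$ for smooth losses and $s$-sparse examples, even against an adaptive adversary. In particular, online least squares over $n$ rounds admits expected regret $O(d\log n)$ in expected total time $\tilde O(nd+d^3)$, or $\tilde O(ns+d^5)$.

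## 1 Introduction

Given examples $(x_t,y_t)$ with $x_t\in\mathbb R^d$, regularized loss minimization (RLM) has the objective

$$F(w)=\frac1n\sum_{t=1}^n\ell(x_t^\top w,y_t)+\frac\lambda2\|w\|^2. \tag{1}$$

First-order methods for (1) slow down as $\lambda$ decreases. Yang, Jin, Zhu and Lin [1] proposed a remedy for the case where $\ell(z,y)-\frac\beta2z^2$ is convex and $G$-Lipschitz in $z$. Write

$$C=\frac1n\sum_tx_tx_t^\top,\qquad \rho=\lambda/\beta,\qquad \gamma=\operatorname{tr}\big(C(C+\rho I)^{-1}\big).$$

They replace each $x_t$ by $(C+\rho I)^{-1/2}x_t$. Their main theorem bounds the resulting condition number by $G^2\mu\gamma/\beta$, where $\mu\in[1,n]$ measures coherence. Hence $n$ steps of stochastic gradient descent (SGD) reach error $O(G^2\mu\gamma/(\beta n))$.

This improvement has a price. The matrix $C$ must be known beforehand, and the examples must be sampled at random. Whitening one example takes $O(d^2)$ operations, or $O(md)$ with a preconditioner built from $m$ samples, and it destroys sparsity. Online second-order methods [2, 3, 4] need neither advance knowledge nor random sampling, but they also pay for a matrix–vector product per example. We therefore ask: *can the benefit of data preconditioning be obtained on an arbitrary stream, at the cost per example of plain SGD?*

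We show that it can, up to logarithmic factors, once the stream is polynomially long in the dimension. With $\Gamma=1+\log\det(I+C/\rho)$, our predictions $\hat y_t$ satisfy

$$\mathbb E\,\frac1n\sum_{t=1}^n\ell(\hat y_t,y_t)\le\min_wF(w)+O\Big(\frac{G^2\Gamma}{\beta n}\Big) \tag{2}$$

for every data set and every order. The quantity $\Gamma$ is within a logarithmic factor of $1+\gamma$. In the table, $s$ bounds the number of nonzeros in an example.

| Method | Data | Error times $n$ | Amortized time per example |
|---|---|---|---|
| Whitening and SGD [1] | known, randomly sampled | $G^2\mu\gamma/\beta$ | $O(d^2)$ to whiten |
| Online second-order [2, 3, 4] | adversarial | $G^2\Gamma/\beta$ | $O(d^2)$ |
| Rank-$m$ sketched Newton [5] | adversarial | depends on the discarded spectrum | $O(md)$ or $O(ms+m^2)$ |
| Theorem 1(a) | adversarial | $G^2\Gamma/\beta$ | $\tilde O(d)$ |
| Theorem 1(b) | any fixed feature sequence | $G^2\Gamma/\beta$ | $\tilde O(s+\Gamma)$ |
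| Theorem 1(c), smooth loss | adversarial | $G^2\Gamma/\beta$ | $\tilde O(s)$ |

The paper makes three contributions: (i) a method that builds the preconditioner during the pass and applies it only occasionally (Section 4.1); (ii) a condition under which this delay costs only a constant factor in the error (Section 4.2); and (iii) two ways to meet that condition without whitening each example (Section 4.3).

## 2 Related Work

When all data are available, the approach of [1] has been refined by sketching, leverage score sampling and recursive preconditioning [11, 12, 13, 14]. Interior point methods handle general convex losses in nearly linear time on very tall dense data [15]. These solvers revisit the data, and they do not predict an example before its label is known.

In the online setting, log-determinant bounds are due to Vovk [2] and Azoury and Warmuth [3] for the square loss, and to Hazan, Agarwal and Kale [4] for exp-concave losses. The form of (2) is theirs, and our contribution is the running time. Mhammedi and Gatmiry [8] reduce the cost of projections but retain $d^2$ work per round. Sketched and dictionary methods [5, 6, 7] save time when the effective dimension is small. On data of full effective dimension they still need quadratic time for the optimal bound. To our knowledge, no earlier method attains regret $O(d\log n)$ on arbitrary dense data in $d^{2-\Omega(1)}$ amortized time, even for the square loss.

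Jiang, Peng and Weinstein [9] maintain a constant-factor least squares solution under insertions in nearly input-sparsity time, and give a conditional quadratic lower bound for high accuracy. Their multiplicative guarantee does not give logarithmic regret. Their lower bound does not apply here, because we never maintain an accurate solution. Sherman and Koren [10] study online learners that rarely change their weight vector, and count switches instead of operations.

We borrow several ideas. Sampling by online ridge leverage scores, with a determinant argument for the sample size, comes from [16], and it was used for online Newton steps in [6]. Answering adaptive queries from a few freshly chosen stored sketches comes from [17]. Rounding outputs and taking a union bound over transcripts comes from [18]. Chains of shrinking sketches appear in [14].

## 3 Preliminaries

In round $t$ the learner receives $x_t$, predicts $\hat y_t$, and receives $y_t$. We write $\ell_t=\ell(\cdot,y_t)$ and $\|v\|_M^2=v^\top Mv$. The adversary sees the predictions but not the learner's internal state. The horizon $n\ge4$ is known. Arithmetic operations and scalar subgradients, chosen by a fixed rule, have unit cost. The notation $\tilde O$ hides powers of $\log(nd)$.

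We use three known facts.

**Fact 1** ([19, 20]). One can construct in time $\tilde O(d^3)$ a matrix $\Psi$ with $O(d^2)$ rows in $\{\pm1\}^d$ such that a uniformly random row $\psi$ has unbiased, four-wise independent entries. In particular, $\mathbb E\psi\psi^\top=I$ and $\mathbb E(\psi^\top v)^4\le3\|v\|^4$.

**Fact 2** ([21, Theorem 12.32] combined with [22, Theorem 3.1]). Let $\epsilon,\eta\in(0,1/2)$ and $N\ge1$. Let $r$ be a power of two with

$$r\ge c\,\epsilon^{-2}\log(N/\eta)\big(\log^4r+\log(1/\eta)\big),$$

where $c$ is an absolute constant. Let $\Phi$ consist of $r$ independent uniformly random rows of the $2r\times2r$ Hadamard matrix with entries $\pm r^{-1/2}$. With probability at least $1-\eta$, $\Phi$ has the following property. For each set of at most $N$ vectors, a diagonal matrix $\Sigma$ of independent random signs satisfies, with probability at least $1-\eta$,

$$\big|\|\Phi\Sigma v\|^2-\|v\|^2\big|\le\epsilon\|v\|^2\quad\text{for every $v$ in the set.}$$

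**Fact 3** ([23]). For $p\ge1$ and $\eta\in(0,1/2)$ there is a random $D\times d$ matrix $Q$ with $D=O(p\log(p/\eta))$ and $O(\log(p/\eta))$ nonzeros per column, with the following property. On any fixed subspace of dimension at most $p$, with probability at least $1-\eta$, every $v$ satisfies $\|v\|^2\le\|Qv\|^2\le2\|v\|^2$.

The obvious way to save time is to apply a preconditioner $A^{-1}$ once per batch of $b$ gradients $g_t$. The usual error term $\sum_t\|g_t\|^2_{A^{-1}}$ then becomes $\|\sum_tg_t\|^2_{A^{-1}}$, which is $b$ times larger if the gradients coincide. We will postpone the updates in this way, but cancel the extra error by a cheap correction to each prediction.

## 4 Theory

### 4.1 Data Preconditioning in One Pass

**Assumption 1.** The function $\phi_t(z)=\ell_t(z)-\frac\beta2z^2$ is convex and $G$-Lipschitz on $\mathbb R$, for known $\beta,G>0$.

In [1] this condition is used on an interval $[-r,r]$ that is assumed to contain all predictions. It applies as follows.

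- **Square loss.** If $|y_t|\le Y$, it holds with $\beta=1$ and $G=Y$.
- **Any Lipschitz loss covered by [1].** Extend $\phi_t$ beyond $\pm r$ with slopes $\pm G$, and clip our predictions to $[-r,r]$. Clipping can only lower the extended loss. The bounds then hold for the original loss against every $u$ with all $|x_t^\top u|\le r$.
- **Logistic loss.** Take $\beta=\ell_t''(r)$ and extend $\phi_t$ by its tangents at $\pm r$. The extended loss is smooth and dominates the logistic loss, so our result for smooth losses applies against the same $u$.

To normalize, multiply predictions by $\beta/G$, losses by $\beta/G^2$, features by $1/\sqrt{n\rho}$, and weight vectors by $\beta\sqrt{n\rho}/G$. Then $\beta=G=1$, and $nF(u)$ becomes $\sum_t\ell_t(x_t^\top u)+\frac12\|u\|^2$. The matrix $I+C/\rho$ becomes $H_n$, where $H_t=I+\sum_{j\le t}x_jx_j^\top$. An $L$-smooth loss becomes $\kappa$-smooth with $\kappa=L/\beta\ge1$. The algorithm and all lemmas use these units.

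**The preconditioner.** Let $U_1,\dots,U_n$ be independent and uniform on $(0,1]$. Set $A_0=I$, $\tau_t=x_t^\top A_{t-1}^{-1}x_t$, and $A_t=A_{t-1}+\omega_tx_tx_t^\top$, where

$$\omega_t=\begin{cases}1&\text{if }\tau_t\ge1/80,\\ 1/(2\tau_t)&\text{if }U_t\le\tau_t<1/80,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

Call round $t$ *heavy* if $\tau_t\ge1/80$ and *light* otherwise. Call $x_t$ *stored* if $\omega_t>0$, and let $m$ be the number of stored examples. Then

$$\mathbb Em=\mathbb E\,\#\{\text{heavy rounds}\}+\mathbb E\sum_{t\text{ light}}\tau_t. \tag{4}$$

**Lemma 1.** *Even for adaptively chosen features, $\mathbb Em=O(\mathbb E\log\det H_n)$. Moreover, $m=O(\log\det H_n+\log n)$ with probability at least $1-n^{-4}$.*

*Proof.* Let $M_t=A_t+H_t-I$, which dominates both $A_t$ and $H_t$. Given $x_t$ and the past, $\omega_t$ has mean at most $1$. The conditional mean of $\det M_t/\det M_{t-1}$ is therefore at most

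$$1+2x_t^\top M_{t-1}^{-1}x_t\le(1+x_t^\top H_{t-1}^{-1}x_t)^2=(\det H_t/\det H_{t-1})^2.$$

So $\det M_t/(\det H_t)^2$ is a supermartingale starting at $1$. Each stored example multiplies $\det A_t$ by at least $81/80$. Hence $\mathbb E[(81/80)^m/(\det H_n)^2]\le1$. Jensen's and Markov's inequalities give the two claims. ∎

**The algorithm.** It has parameters $k,\delta,\bar S$. It uses a *scheme*, specified in Section 4.3, that supplies an estimate $\hat\tau_t$ of $\tau_t$ and a scalar correction $h_t$. It maintains a matrix $A$, a vector $w$, and a *block* $B$ of postponed rounds, initially $I$, $0$ and $\emptyset$. Write

$$g=\sum_{j\in B}c_jx_j,\qquad S=\sum_{j\in B}|c_j|\sqrt{\hat\tau_j},$$

where $c_j$ is defined in step 3. To *flush* is to set $w\leftarrow w-A^{-1}g$ and empty $B$. Round $t$ proceeds as follows.

1. Receive $x_t$ and obtain $\hat\tau_t$. If $\hat\tau_t\ge1/80$, compute $\tau_t=x_t^\top A^{-1}x_t$.
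2. If this computation gives $\tau_t\ge1/80$, flush and predict $\hat y_t=0$. Take $a_t\in\partial\phi_t(0)$, set $A\leftarrow A+x_tx_t^\top$, and then set $w\leftarrow w-(x_t^\top w+a_t)A^{-1}x_t$. End the round.
3. Otherwise, flush if $\hat\tau_t+\sum_{j\in B}\hat\tau_j>\delta$. Obtain $h_t$ and set $z_t=x_t^\top w-h_t$. Predict $z_t$ clipped to $[-1,1]$. Take $c_t\in\partial\ell_t(z_t)$ and add $t$ to $B$.
4. Draw $U_t$. If $U_t\le\hat\tau_t$, compute $\tau_t$. If also $U_t\le\tau_t$, set $A\leftarrow A+x_tx_t^\top/(2\tau_t)$ and then flush. Finally, flush if $|B|=k$ or $S>\bar S$.

As long as $\hat\tau_t\ge\tau_t$, the matrix $A$ follows (3) exactly.

### 4.2 Condition Number

All predictions in a block use the same $w$ and $A$. For that $A$, define the *excess* of the block by

$$\mathcal E(B)=\frac12\Big\|\sum_{t\in B}c_tx_t\Big\|^2_{A^{-1}}+\sum_{t\in B}\Big(\frac12h_t^2-c_th_t\Big).$$

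**Definition 1.** A scheme is *valid* if there is a random $T\le n$ with $\Pr(T<n)\le n^{-4}$ that has the following properties.

- Whether $t\le T$ is decided before $U_t$ is drawn.
- For $t\le T$ we have $\tau_t\le\hat\tau_t\le3\tau_t$, and $|h_t|$ has a deterministic bound.
- With $\sum'$ ranging over the light rounds $t\le T$, and with the blocks cut off at round $T$,

$$\mathbb E\sum_B\mathcal E(B)\le\mathbb E{\sum}'(1+c_t^2)(5\tau_t+n^{-2}). \tag{5}$$

**Lemma 2.** *With a valid scheme, every fixed $u$ satisfies*

$$\mathbb E\sum_{t=1}^n\big(\ell_t(\hat y_t)-\ell_t(x_t^\top u)\big)\le\tfrac12\|u\|^2+45\,\mathbb Em+3.$$

*Moreover, $\mathbb E\sum'c_t^2=O(n)$.*

*Proof.* We take the features to be bounded, as they are in Theorem 1. Since $A\succeq I$, the quantities $w$ and $c_t$ are bounded up to round $T$, so the expectations below are finite. Put $v_t=x_t^\top u$ and $P=\frac12\|w-u\|_A^2$. Let $e_t=x_t^\top(w-u)$ at the moment of prediction.

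*Heavy rounds.* Let $c=x_t^\top w+a_t$. After $x_t$ is stored, $x_t^\top A^{-1}x_t\le1$. The two updates in step 2 therefore increase $P$ by at most

$$\tfrac12e_t^2-ce_t+\tfrac12c^2=\tfrac12(v_t+a_t)^2.$$

Convexity of $\phi_t$ gives $\ell_t(0)-\ell_t(v_t)\le\frac12a_t^2-\frac12(v_t+a_t)^2$. So the regret of the round plus this increase is at most $1/2$.

*Light rounds.* Subgradients of $\ell_t$ at $z$ lie in $[z-1,z+1]$. Clipping therefore lowers the loss by at least $\frac12(|z_t|-1)_+^2$, and this is at least $\frac14(c_t^2-8)_+$. We have $z_t-v_t=e_t-h_t$ and $\frac12(e_t-h_t)^2\ge\frac14e_t^2-\frac12h_t^2$. Strong convexity now gives

$$\ell_t(\hat y_t)-\ell_t(v_t)\le c_te_t-c_th_t+\tfrac12h_t^2-\tfrac14e_t^2-\tfrac14(c_t^2-8)_+.$$

Storing $x_t$ has conditional probability $\tau_t$ and increases $P$ by $e_t^2/(4\tau_t)$. In expectation, the term $-\frac14e_t^2$ cancels this increase.

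*Flushes.* If a flush changes $P$ to $P^+$, then

$$\sum_{t\in B}c_te_t=g^\top(w-u)=P-P^++\tfrac12\|g\|^2_{A^{-1}}.$$

Storing an example just before the flush only decreases the last term. For the analysis, we flush once more after round $T$.

In a light round $5\tau_t+n^{-2}\le1/8$. Each summand on the right of (5) is therefore at most $45\tau_t+9n^{-2}+\frac18(c_t^2-8)_+$. Summing over the rounds and using (4) and (5), we get

$$\mathbb E\sum_{t\le T}\big(\ell_t(\hat y_t)-\ell_t(v_t)\big)+\frac18\mathbb E{\sum}'(c_t^2-8)_+\le\frac12\|u\|^2+45\,\mathbb Em+\frac9n. \tag{6}$$

Since $|\hat y_t|\le1$, strong convexity bounds the regret of any round by $2$. The rounds after $T$ thus add at most $2n^{-3}$ in expectation, which proves the first claim. For the second, take $u=0$ in (6), and use $\ell_t(\hat y_t)-\ell_t(0)\ge-1/2$ and $m\le n$. ∎

We now state the main result in the original units.

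**Theorem 1.** *Suppose Assumption 1 holds. Let $\Gamma$ be a deterministic upper bound on $1+\log\det(I+C/\rho)$, not necessarily known to the learner. In each case below there is a one-pass randomized algorithm such that, for every fixed $u\in\mathbb R^d$,*

$$\mathbb E\Big[\frac1n\sum_{t=1}^n\ell(\hat y_t,y_t)-F(u)\Big]\le O\Big(\frac{G^2}{\beta n}\Big)\big(1+\mathbb E\log\det(I+C/\rho)\big).$$

*(a) Let $x_t$ depend on the earlier predictions, and let $y_t$ depend on these and on $\hat y_t$. The expected total time is*

$$\tilde O(nd+\Gamma d^2).$$

*(b) Let the features be $s$-sparse and fixed in advance, though unknown to the learner, and let the labels be as in (a). The expected total time is*

$$\tilde O\big(d+(n+\Gamma^2)(s+\Gamma)\big).$$

*(c) Let the losses be $L$-smooth and the features $s$-sparse, and let $(x_t,y_t)$ depend on the earlier predictions. The expected total time is*

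$$\tilde O\big(ns+d^2\sqrt{n\Gamma L/\beta}+\Gamma d^3\big)\le\tilde O\big(ns+(L/\beta)\Gamma d^4\big).$$

Section 4.3 gives a valid scheme in each case, so the error bound follows from Lemmas 1 and 2. The running times are proved in Appendix B.

**Remark 1.** In [1], the condition number of a Lipschitz loss is the constant in the $1/n$ rate. Here that constant is $G^2\Gamma/\beta$. The inequality $\log(1+a)\le\frac a{1+a}(1+\log(1+a))$ gives

$$\log\det(I+C/\rho)\le\gamma\,\big(1+\log(1+\|C\|/\rho)\big).$$

If the eigenvalues of $C$ are $j^{-2\alpha}$ with fixed $\alpha>1/2$, comparison with an integral gives $\log\det(I+C/\rho)=O(\rho^{-1/(2\alpha)})$. This matches the bound on $\gamma$ in [1].

**Remark 2.** Take the square loss with $\|x_t\|\le1$, $|y_t|\le1$ and $\lambda=1/n$. The expected regret against $u$ is at most $\frac12\|u\|^2+O(d\log n)$, and the term $d\log n$ is asymptotically optimal [2]. Part (a) takes time $\tilde O(nd+d^3)$, which is nearly linear in a dense input once $n\ge d^2$. Part (c) takes time $\tilde O(ns+d^5)$.

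**Remark 3.** To return to the setting of [1], run the algorithm on $N$ uniform draws from a training set. By concavity of $\log\det$, the prediction rule used in a uniformly random round has expected training loss at most $\min F+O(G^2\Gamma/(\beta N))$. Here $F$ and $\Gamma$ refer to the full training set, and no preliminary pass is needed.

This rule is not a linear function, and no weight vector can have the same guarantee. To see this, take the square loss with $d=\lambda=1$ and all examples equal to $(1,1)$, so that a good $w$ is close to $1/2$. Replacing one random example by $(n,0)$ keeps $\Gamma=O(\log n)$ and $\min F\le1/2$, but makes $F(w)\ge nw^2/2$. A method that reads $o(n)$ examples is unlikely to notice the change.

**Remark 4.** Theorem 1 concerns the $1/n$ guarantee of [1]. It does not improve the linear convergence of offline solvers on smooth losses. For a fixed data set we may take $u$ to minimize $F$, which gives (2). Against an adaptive adversary, $u$ is fixed before the interaction.

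### 4.3 Efficient Data Preconditioning

In cases (a) and (c) we maintain a square matrix $R$ with $R^\top R=A^{-1}$. When $\omega xx^\top$ is added to $A$, we set

$$R\leftarrow(I+\omega\xi\xi^\top)^{-1/2}R,\qquad\xi=Rx. \tag{7}$$

This is a rank-one change. The preconditioned examples are $\xi_t=Rx_t$. Both schemes avoid computing them in a typical round.

**Smooth losses.** Set $k=\delta=\infty$ and $\bar S=\kappa^{-1/2}$. Maintain the table $\Psi R$, with $\Psi$ from Fact 1. For any row $\psi$ of $\Psi$, the table gives $\psi^\top\xi_t$ in time $O(s)$.

For a random row, $(\psi^\top\xi_t)^2$ has mean $\tau_t$ and variance at most $2\tau_t^2$. Let $\hat\tau_t$ be twice a median-of-means estimate from $O(\log n)$ fresh rows. Then $\tau_t\le\hat\tau_t\le3\tau_t$ with conditional probability at least $1-n^{-5}$.

If $S=0$, set $h_t=0$. Otherwise draw a fresh row $\psi$, and independently draw one index $j\in B$ with probability $|c_j|\sqrt{\hat\tau_j}/S$. Set

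$$h_t=\frac{S\operatorname{sign}(c_j)}{\sqrt{\hat\tau_j}}\,(\psi^\top\xi_j)(\psi^\top\xi_t).$$

**Lemma 3.** *In case (c), this scheme is valid.*

*Proof.* Let $T$ be the last round before an estimate leaves $[\tau_t,3\tau_t]$, or $n$ if none does. Consider a light round $t\le T$. Condition on everything that precedes the draw of $(\psi,j)$, including $\ell_t$. By Fact 1 and the Cauchy–Schwarz inequality,

$$\bar h_t:=\mathbb Eh_t=\sum_{j\in B,\ j<t}c_j\,\xi_j^\top\xi_t,\qquad \mathbb Eh_t^2\le3S^2\tau_t\le3\tau_t/\kappa.$$

Also $|h_t|\le d$, because $\|\psi\|^2=d$. Expanding the square in the excess gives

$$\mathcal E(B)=\sum_{t\in B}\Big(\tfrac12c_t^2\tau_t+c_t(\bar h_t-h_t)+\tfrac12h_t^2\Big).$$

By smoothness,

$$\mathbb E\,c_t(\bar h_t-h_t)=\mathbb E\big(\ell_t'(x_t^\top w-h_t)-\ell_t'(x_t^\top w-\bar h_t)\big)(\bar h_t-h_t)\le\kappa\,\mathbb Eh_t^2.$$

The last two terms of each summand therefore have conditional mean at most $4.5\tau_t$. This proves (5). ∎

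**Lipschitz losses.** At a kink, unbiased noise costs in proportion to its magnitude and not its variance, so the previous argument fails. We instead arrange that $\sum_tc_th_t$ telescopes into squared norms, whatever the subgradients are.

We first fix a matrix $Q$ with $D$ rows.

- In case (a), take $Q=I$ and $D=d$, and let $k\ge2$ be the least power of two that is at least $d$.
- In case (b), let $k\ge2$ be the least power of two that exceeds the current number of stored examples. Whenever $k$ changes, draw a new $Q$ from Fact 3 with $p=2k$ and $\eta=(nd)^{-10}$.

Maintain by (7) a $D\times D$ matrix $R$ with $R^\top R=\big(I+\sum_j\omega_j(Qx_j)(Qx_j)^\top\big)^{-1}$. Put

$$J=\lceil\log_2(2nd)\rceil,\qquad\epsilon=\frac1{10J},\qquad\delta=\frac1{8J^2},\qquad\bar S=n.$$

Let $q=\tilde O(1)$ be a sufficiently large power of two. For each level $l$, draw once a matrix $\Phi_l$ as in Fact 2 with $r=2^lq$.

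Assign the rounds of a block, in order, to the leaves of a complete binary tree with $k$ leaves. Each flush starts a new tree. For a node $I$, let $I'$ be its parent and $I_-,I_+$ its left and right children. Let $g_I$ be the sum of $c_tx_t$ over the rounds assigned below $I$.

A node with $2^l$ leaves carries a $2^lq\times D$ matrix $V_I$. At the root, this is $R$ padded with zero rows. Any other node is *opened* when first needed, by drawing fresh signs $\Sigma_I$ and setting

$$V_I=\Phi_l\Sigma_IV_{I'}.$$

Write $\langle x,x'\rangle_I=(V_IQx)^\top(V_IQx')$, with seminorm $\|\cdot\|_I$, and let $\theta_I=1+\operatorname{depth}(I)/J\in[1,2]$.

In step 1 we set $\hat\tau_t=\frac43\|x_t\|_I^2$, where $I$ is the next free leaf. In step 3 we compute

$$\tilde h_t=\sum_{I:\ t\text{ lies below }I_+}\theta_I\langle x_t,g_{I_-}\rangle_I.$$

We obtain $h_t$ by truncating $\tilde h_t$ to $[-n,n]$ and rounding toward zero to a multiple of $n^{-2}$.

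Recent gradients thus act through small sketches and older ones through large sketches, so each level costs about the same per round. The weights $\theta_I$ grow with depth just enough to absorb the distortion of each sketch. The rounding limits what the adversary can learn about a sketch while it is in use.

**Lemma 4.** *In cases (a) and (b), this scheme is valid.*

The proof is in Appendix A.

## 5 Conclusions

The $1/n$ guarantee of data preconditioning can be obtained, for the loss of the predictions, in one pass over arbitrarily ordered data. On long streams the time is nearly linear in the dense input size for Lipschitz losses, and in $ns$ for smooth losses. Our results are theoretical, and we have not optimized constants or logarithmic factors. It remains open whether $\tilde O(s)$ time per example is possible without smoothness, and how far the additive terms in Theorem 1 can be reduced.

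## Appendix A: Proof of Lemma 4

Say that round $t$ *fails* if one of the following occurs.

1. In case (b), the conclusion of Fact 3 fails on the span of the previously stored examples and the last $k$ features up to $x_t$.
2. For a non-root node $I$ on a root-to-leaf path used in round $t$, the inequality
$$\big|\|v\|_I^2-\|v\|_{I'}^2\big|\le\epsilon\|v\|_{I'}^2 \tag{8}$$
fails for $v=x_t$, or fails for $v=g_I$ just after $t$ is assigned below $I$.

Let $T$ be the last round before the first failure, or $n$ if there is none. Whether round $t$ fails is decided before $U_t$ is drawn.

**Probability of failure.** Let $\eta=(nd)^{-10}$. In case (b), the process (3) depends only on the features and the $U_t$, so it is independent of the matrices $Q$. As shown below, $\hat\tau_t\ge\tau_t$ before the first failure, so the algorithm follows (3) until then. A first failure of the first kind therefore has probability at most $n\eta$.

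For the second kind, consider the opening of a node $I$ with $2^l$ leaves. Condition on the adversary's randomness and on all earlier randomness of the algorithm. This fixes $w$, $Q$ and $V_{I'}$, and they do not change while $I$ is in use.

During that period the predictions are determined by the features and the corrections $h_t$. By induction on the rounds, the features, labels and subgradients are functions of the sequence of corrections. Each correction takes one of $2n^3+1$ values. Hence every vector $V_{I'}Qv$ for which (8) is required lies in a set of size at most

$$N=2^{l+1}(2n^3+1)^{2^l},$$

and this set is fixed before $\Sigma_I$ is drawn.

Since $\log(N/\eta)=O(2^l\log(nd))$, Fact 2 applies with $r=2^lq$ for a polylogarithmic $q$. There are at most $J$ matrices $\Phi_l$, and at most $2nJ$ nodes are opened. Altogether,

$$\Pr(T<n)\le(n+J+2nJ)\eta\le n^{-4}.$$

**Accuracy of the estimates.** Let $Z$ have columns $\sqrt{\omega_j}\,x_j$ over the stored examples, so that $A=I+ZZ^\top$. Then

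$$\|v\|^2_{A^{-1}}=\min_a\big(\|v-Za\|^2+\|a\|^2\big),\qquad\|v\|^2_{\rm root}=\min_a\big(\|Q(v-Za)\|^2+\|a\|^2\big).$$

For $t\le T$ and $v$ in the span of the last $k$ features, it follows that

$$\|v\|^2_{A^{-1}}\le\|v\|^2_{\rm root}\le2\|v\|^2_{A^{-1}}. \tag{9}$$

Applying (8) at most $J$ times shows that $\|x_t\|_I^2$ lies between $0.9\|x_t\|^2_{\rm root}$ and $1.11\|x_t\|^2_{\rm root}$, for every node $I$ on a path used in round $t$. Consequently,

$$\tau_t\le\hat\tau_t\le3\tau_t,\qquad\|x_t\|_I^2\le\hat\tau_t. \tag{10}$$

This also holds in the new tree if step 3 flushes, because a flush does not change the root seminorm.

**The excess.** Fix a block, cut off at round $T$. For a non-root node put $b_I=\|g_I\|_{I'}^2$, with $b_I=0$ if no round lies below $I$. Let $b=\sum_Ib_I$. Summing over the internal nodes that have a round below them gives

$$\sum_tc_t\tilde h_t=\sum_I\theta_I\langle g_{I_+},g_{I_-}\rangle_I=\frac12\sum_I\theta_I\big(\|g_I\|_I^2-b_{I_-}-b_{I_+}\big).$$

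We collect the terms that involve each $g_I$.

- The root contributes $\frac12\|g\|_{\rm root}^2\ge\frac12\|g\|^2_{A^{-1}}$, by (9).
- Any other internal node contributes, by (8),
$$\tfrac12\big(\theta_I\|g_I\|_I^2-\theta_{I'}b_I\big)\ge\tfrac12\Big(\frac1J-2\epsilon\Big)b_I\ge\frac{b_I}{4J}.$$
- The leaf of round $t$ contributes at least $-b_I\ge\frac{b_I}{4J}-\frac54c_t^2\hat\tau_t$, by (10).

Therefore

$$\sum_tc_t\tilde h_t\ge\frac12\|g\|^2_{A^{-1}}+\frac b{4J}-\frac54\sum_tc_t^2\hat\tau_t. \tag{11}$$

The first round of the block has $\tilde h_t=0$. By step 3, the estimates of the other rounds sum to at most $\delta$. The Cauchy–Schwarz inequality and (10) give $\tilde h_t^2\le4J\hat\tau_tb$. Since $|h_t|\le|\tilde h_t|$,

$$\frac12\sum_th_t^2\le2J\delta b=\frac b{4J}. \tag{12}$$

The nodes $I_-$ that appear in $\tilde h_t$ cover disjoint sets of earlier rounds. By (10), $|\tilde h_t|\le2\sqrt\delta\,S\le n$. So truncation has no effect, and $|h_t-\tilde h_t|\le n^{-2}$. Combining this with (10), (11) and (12) gives

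$$\mathcal E(B)\le\sum_{t\in B}\Big(\frac{15}4c_t^2\tau_t+\frac{|c_t|}{n^2}\Big)\le\sum_{t\in B}(1+c_t^2)(5\tau_t+n^{-2}).$$

This proves (5). ∎

## Appendix B: Running Times in Theorem 1

We first count the expensive events up to round $T$.

- By Lemma 1 and (4), the expected number of stored examples is $O(\Gamma)$, and $\mathbb E\sum'\hat\tau_t=O(\Gamma)$. The expected number of exact evaluations of $\tau_t$ is therefore also $O(\Gamma)$.
- Charge a flush in step 3 to the estimates of its block and of the current round. Each round is charged at most twice, so there are $O(\Gamma/\delta)$ such flushes in expectation.
- By Lemma 2 and the Cauchy–Schwarz inequality, $\mathbb E\sum'|c_t|\sqrt{\hat\tau_t}=O(\sqrt{n\Gamma})$. The rule $S>\bar S$ therefore causes $O(\sqrt{n\Gamma}/\bar S)$ flushes in expectation.

**Case (c).** Apart from these events, a round takes time $\tilde O(s)$, using prefix sums to draw $j$. A flush or an exact evaluation takes $O(d^2)$. Building $\Psi R$, or updating it after (7), takes $\tilde O(d^3)$. The total is $\tilde O(ns+d^2\sqrt{\kappa n\Gamma}+\Gamma d^3)$. The second form of the bound follows from $d^2\sqrt{\kappa n\Gamma}\le n+\kappa\Gamma d^4$.

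**The tree.** Opening a node with $2^l$ leaves takes $D$ fast Hadamard transforms, hence time $\tilde O(2^lD)$. When its left child is complete, we compute and keep $\theta_IV_I^\top V_IQg_{I_-}$, in time $\tilde O(2^l(D+s))$. Each $\hat\tau_t$ and $\tilde h_t$ then costs $\tilde O(D+s)$. A block of $p$ rounds opens at most $1+p/2^l$ nodes with $2^l$ leaves, so it costs $\tilde O((k+p)(D+s))$.

For blocks that reach length $k$, this is $\tilde O(D+s)$ per round. By the counts above, there are $\tilde O(\Gamma)$ other blocks in expectation.

**Case (a).** Here $D=d$ and $k=O(d)$. A flush, an exact evaluation, or an update (7) takes time $O(d^2)$. The total is $\tilde O(nd+\Gamma d^2)$.

**Case (b).** Here $D=\tilde O(k)$. Represent the preconditioner by

$$A^{-1}=I-Z(I+Z^\top Z)^{-1}Z^\top.$$

Adding a column to $Z$, and updating the inner inverse and $R$, takes time $\tilde O(k(s+k))$. The same bound holds for a flush or an exact evaluation. The value of $k$ changes $O(\log n)$ times, and each change costs $\tilde O(d+ks+k^3)$ to redraw $Q$ and rebuild $R$. By Lemma 1, $k=\tilde O(\Gamma)$ up to round $T$, except with probability $n^{-4}$. The total is $\tilde O(d+(n+\Gamma^2)(s+\Gamma))$.

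**Exceptional runs.** Any run takes time at most $\tilde O(nd^2)$ in case (a), $\tilde O(d+n^2(s+n))$ in case (b), and $\tilde O(nd^3)$ in case (c). The exceptional events have probability $O(n^{-4})$, so they do not affect the bounds. ∎
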